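# Minimal Attention Architectures for Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly which attention-based vector autoregressions can approximate every linear VAR in $n$ variables, whatever its lag length. The existing representation result uses one head per lag. We show that $H$ heads with embedding dimension $d$ and value dimension $d_v$ suffice if and only if $d\ge n$, $H+d\ge n^2$, and $H(1+\min\{d_v,n\})>n^2$. Without lag-specific score biases, the first two conditions are replaced by $d\ge n^2$. The minimal number of heads is therefore $n$, whereas exact nesting takes $n^2+1$. The lower bounds allow state-dependent attention and unbounded parameters. For dynamic factor models, the same conditions hold with the number of factors in place of $n$.

*Keywords:* Vector autoregression, attention heads, embedding dimension, dynamic factor model, approximation.

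*JEL Classification:* C32, C38, C45

## 1 Introduction

A researcher who replaces a linear VAR (Sims, 1980) by an attention model (Vaswani et al., 2017) would like to know that no linear dynamics have been ruled out. Antolín-Díaz and Rubio-Ramírez (2026), henceforth ADRR, supply such a guarantee. They write the attention model as a time-varying VAR and show in their Proposition 4 that it nests every $n$-variable VAR($L$) when $H\ge L$, $d\ge n$, and $d_v\ge n$. This guarantee costs one head per lag, although the model is most attractive with few heads and many lags.

This paper replaces that sufficient condition with a necessary and sufficient one. Our main result, Proposition 4, states that an architecture approximates every $n$-variable VAR of every lag length, in mean square, if and only if

$$
d\ge n,\qquad H+d\ge n^2,\qquad H\,(1+\min\{d_v,n\})>n^2. \tag{1}
$$

The key dimension plays no role. With wide values, $n$ heads are necessary and sufficient. With scalar values the number is $\lfloor n^2/2\rfloor+1$. Subject to the first and third conditions, heads and embedding dimensions substitute one for one. We also obtain the exact conditions for nesting, for the model without score biases, and for factor models.

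The saving comes from state dependence. When attention weights respond to the data, positional effects contribute to the slope of the conditional mean, and a single head can carry $1+d_v$ lag profiles. We show that the best attainable approximation error is of the same order as the distance from the VAR coefficients to the set of Jacobians of the model. We then determine when that set is dense.

**Related literature.** The closest result is Proposition 4 of ADRR. Constructions that use at least one head per position also appear in Cordonnier et al. (2020) and de Feo (2026). Li et al. (2021) give a lower bound for convolutions by equating coefficient matrices, which treats the weights as fixed. Ghodsi (2025) shows that, with signed weights that depend only on position, the required number of heads is the dimension of the span of the lag matrices. This dimension can be $n^2$. He also gives a counterexample for one input-dependent head. Our Proposition 1 adapts his count to positive, state-dependent weights. Zimerman and Wolf (2023) reproduce a scalar filter with one head, using a hidden dimension that grows with the sequence length. Lu and Yang (2025) relate linear attention to VARs. To our knowledge, no earlier result gives the joint requirements on $(H,d,d_v)$.

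Several of our tools are borrowed. Linearizing the softmax at small scores is used by Giannou et al. (2023) and Ching et al. (2026). Hu et al. (2025) obtain truncated linear functions by attending over position-specific values. Placing almost all weight on one position is the attention sink of Xiao et al. (2024). Kratsios et al. (2026) use the o-minimality of attention to bound sample complexity. The gap between nesting and approximation parallels that between tensor rank and border rank (Bini et al., 1979).

**Organization of the paper.** Section 2 describes the model and settles exact nesting. Section 3 relates approximation to Jacobians and derives the lower bounds. Section 4 shows that they are attained. Section 5 treats factor models, and Section 6 offers closing remarks. The Appendix contains the explicit constructions.

## 2 Multi-Head Attention Models

We first set out the model, and then ask when it contains all VARs exactly.

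### 2.1 Notation and definitions

**Basic notation.** Put $N=n^2$ and $w=\min\{d_v,n\}$. We write $e_i$ for a standard basis vector, $E_{ij}=e_ie_j^\top$, $\mathbf 1$ for a vector of ones, and $\mathbf 1_J$ for the indicator vector of $J$. For a subspace $U\subseteq\mathbb R^n$, let $U\otimes k=\{uk^\top:u\in U\}$, and let $U\otimes\mathbb R^n$ be the space of $n\times n$ matrices with columns in $U$. The context window $(y_{t-1},\dots,y_{t-L})$ is abbreviated to $y=(y_1,\dots,y_L)$.

**Genericity.** Suppose the entries of a matrix are rational functions of a Euclidean parameter. A lower bound on its rank that holds at one parameter value then holds off the zero set of a nonzero polynomial. Finitely many such bounds, each attained somewhere, are therefore attained simultaneously.

### 2.2 Econometric environment

The conditional mean of ADRR is

$$
g_\theta(y)=b_\mu+\sum_{m=1}^H\sum_{\ell=1}^L\alpha^m_\ell\,V^mx_\ell,\qquad
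x_\ell=p_\ell+Wy_\ell\in\mathbb R^d,\qquad
\alpha^m_\ell\propto\exp\big(b^m_\ell+x_1^\top F^mx_\ell\big), \tag{2}
$$

where $\sum_\ell\alpha^m_\ell=1$. In their notation, $W=W_x$, $F^m=(W_q^m)^\top W_k^m/\sqrt{d_k}$, and $V^m=W_\mu W^{O,m}W_v^m$. Thus $F^m$ is any $d\times d$ matrix of rank at most $d_k$. Each $V^m\in\mathbb R^{n\times d}$ has rank at most $w$, and for $d\ge n$ every such collection is attainable.

ADRR include the score biases $b^m_\ell$ in their single-head model and omit them from their multi-head display. We cover both versions. Biases are present unless stated otherwise, and the *bias-free* model sets them to zero.

The targets are the VAR means $\mu_A(y)=c+\sum_\ell A_\ell y_\ell$, where $A=(A_1,\dots,A_L)$.

**Assumption 1.** *The law $P$ of the context window has finite second moments and dominates a positive multiple of Lebesgue measure on some cube in $\mathbb R^{nL}$.*

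The stationary law of a stable Gaussian VAR with nonsingular innovation covariance satisfies this assumption.

An architecture $(H,d,d_k,d_v)$ *nests* $\mu_A$ if $g_\theta=\mu_A$ for some $\theta$. It *approximates* $\mu_A$ if $\inf_\theta\|g_\theta-\mu_A\|_{L^2(P)}=0$. It is *VAR-universal* if, for every $L$, the model with context length $L$ approximates every VAR($L$) mean. Proposition 2 will show that these notions do not depend on $P$. Enlarging any of $H,d,d_k,d_v$ preserves all three properties, by padding with zeros.

### 2.3 Exact nesting

**Proposition 1 (Heads required for exact nesting).** *Nesting every VAR($L$) requires $H\ge\min\{L,n^2+1\}$. An architecture nests every VAR of every lag length if and only if $d\ge n$ and $H\ge n^2+1$.*

*Proof.* Suppose $g_\theta=\mu_A$. At the input $ty$, each difference of two scores is a polynomial in $t$ whose coefficients are polynomials in $y$. Choose a nonempty open set of $y$ on which each coefficient either vanishes identically or has a constant strict sign. On this set, each score difference has a limit in $[-\infty,\infty]$ as $t\to\infty$, and the limit does not depend on $y$. Hence $\alpha^m_\ell(ty)\to\bar\alpha^m_\ell\ge0$, independently of $y$. Taking limits in $g_\theta(ty)/t$ gives

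$$
A_\ell=\sum_m\bar\alpha^m_\ell\,V^mW .
$$

All $A_\ell$ therefore vanish on $\ker W$ and lie in a convex cone with $H$ generators. The first fact forces $d\ge n$ if every VAR is nested. The second rules out $H<\min\{L,N\}$, by taking $H+1$ linearly independent lag matrices. It also rules out $H=N<L$. Indeed, the $N+1$ matrices $E_{ij}$ and $-\mathbf 1\mathbf 1^\top$ generate $\mathbb R^{n\times n}$ as a cone, and $N$ matrices cannot (Davis, 1954).

Conversely, for large $\tau$ the identity

$$
A_\ell=\sum_{i,j}\big([A_\ell]_{ij}+\tau\big)E_{ij}+\tau\,(-\mathbf 1\mathbf 1^\top)
$$

has positive coefficients at every lag. Assign one head to each of these $N+1$ rank-one matrices. Take $W$ injective, $p_\ell=0$, and $F^m=0$. Let the biases be the logarithms of the coefficients, and absorb the softmax normalizers in $V^m$. □

State-dependent weights thus do not reduce the number of heads needed for exact nesting. The next example shows that they do help with approximation.

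**Example 1 (An AR($L$) from one scalar head).** *Let $n=H=d=1$. Take coefficients $a_1,\dots,a_L$ of arbitrary signs with sum $B\ne0$, and put $\pi_\ell=La_\ell/B-1$, so that $\sum_\ell\pi_\ell=0$. Set*

$$
W=1,\quad V=B,\quad p_\ell=\varepsilon^{-2}+\pi_\ell/\varepsilon,\quad F=\varepsilon/p_1,\quad b_\ell=-\varepsilon p_\ell,\quad b_\mu=c-B\varepsilon^{-2}.
$$

*Up to a term common to all lags, the scores are $\varepsilon y_\ell+O(\varepsilon^2)$. Hence $\alpha_\ell=\{1+\varepsilon(y_\ell-\bar y)\}/L+O(\varepsilon^2)$, where $\bar y$ is the window average, and*

$$
g_\theta(y)=c+B\sum_\ell\alpha_\ell\,(\pi_\ell/\varepsilon+y_\ell)=c+\sum_\ell a_\ell y_\ell+O(\varepsilon).
$$

*Small movements in the weights multiply large positional effects and reproduce the whole lag profile.*

## 3 Approximation and Local Linearization

This section reduces approximation to a question about derivatives. Its results apply both with and without score biases.

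### 3.1 Jacobians and approximation error

Let $\mathcal J$ be the set of tuples $(J_1,\dots,J_L)$ with $J_\ell=\partial g_\theta/\partial y_\ell^\top$, as $\theta$ and $y$ vary. Absorbing $Wy_\ell$ in $p_\ell$ shows that it is enough to take $y=0$. At that point define

$$
k_m=W^\top (F^m)^\top p_1,\qquad \bar p^m=\sum_\ell\alpha^m_\ell p_\ell,\qquad \Omega^m=\sum_\ell\alpha^m_\ell(p_\ell-\bar p^m)(p_\ell-\bar p^m)^\top .
$$

The derivative of $\sum_j\alpha_j^mp_j$ with respect to the $\ell$th score of head $m$ is $\alpha^m_\ell(p_\ell-\bar p^m)$. The chain rule gives

$$
J_\ell=\sum_m\alpha^m_\ell\,V^m\big[W+(p_\ell-\bar p^m)k_m^\top\big]+\mathbb 1\{\ell=1\}\sum_mV^m\Omega^m(F^m)^\top W. \tag{3}
$$

The last term is the effect of $y_1$ on the query.

Mean-square closeness does not usually control derivatives. It does so here because the model cannot oscillate arbitrarily often. Call a set or map *definable* if it is first-order definable over the reals using arithmetic, order, and $\exp$. Wilkie (1996) proves that this structure is o-minimal. We use two standard consequences (van den Dries, 1998, Chapters 3 and 4):

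- **(O1)** In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.
- **(O2)** If $k<k'$, the image of a definable subset of $\mathbb R^k$ under a definable map into $\mathbb R^{k'}$ has a closure of Lebesgue measure zero.

**Proposition 2 (Approximation error).** *Under Assumption 1, there are constants $c_1,c_2>0$, depending only on $P$, $n$, $L$, and the architecture, such that for every VAR*

$$
c_1\operatorname{dist}(A,\mathcal J)\le\inf_\theta\|g_\theta-\mu_A\|_{L^2(P)}\le c_2\operatorname{dist}(A,\mathcal J).
$$

*In particular, $\mu_A$ is approximated if and only if $A\in\overline{\mathcal J}$.*

*Proof.* We measure distance by the largest absolute entry. Let $J$ be the Jacobian of $g_\theta$ at zero. The function $c+\{g_\theta(\varepsilon y)-g_\theta(0)\}/\varepsilon$ belongs to the model, by rescaling $W$ and $W_\mu$, and it converges pointwise to $\mu_J$ as $\varepsilon\to0$. Since $g_\theta$ is smooth and grows at most linearly, $\|g_\theta(y)-g_\theta(0)\|\le C_\theta\|y\|$. Dominated convergence gives convergence in $L^2(P)$, and the upper bound follows.

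For the lower bound, let $0<\delta<\operatorname{dist}(A,\mathcal J)$ and $f=g_\theta-\mu_A$. At every $y$, at least one of the $NL$ partial derivatives $\partial_jf_i$ exceeds $\delta$ in absolute value. For $\eta>0$ put

$$
Z_{ij}=\{y:\ |f_i(y)|\le\eta,\ |\partial_jf_i(y)|>\delta\}.
$$

By (O1), a line parallel to the $j$th axis meets $Z_{ij}$ in at most $\nu$ intervals, where $\nu$ does not depend on the line or on $(\theta,c,A,\eta,\delta)$. On each interval $\partial_jf_i$ has constant sign, so the interval has length at most $2\eta/\delta$.

Let $s$ be the side of the cube in Assumption 1. By Fubini's theorem, $\{\|f\|_\infty\le\eta\}$ occupies at most a fraction $2\nu NL\eta/(s\delta)$ of the cube. With $\eta=s\delta/(4\nu NL)$, we have $\|f\|_\infty>\eta$ on at least half of the cube. Hence $\|f\|_{L^2(P)}\ge c_1\delta$. □

### 3.2 Three obstructions

**Proposition 3 (Necessary conditions).** *A VAR-universal architecture satisfies (1). In the bias-free model it also satisfies $d\ge n^2$. If one of these conditions fails and $L>\max\{n^2+1,\ nd+H(nd+d^2)\}$, there is a nonempty open set of stable VAR($L$) models that are not approximated.*

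*Proof.* If $d<n$, then by (3) the $J_\ell$ have a common unit null vector. This is a closed and proper restriction.

If $H+d<N$, note that (3) is a definable function of $W$, the $V^m$, the $F^m$, and $L(H+d)$ lag-specific parameters. Their total number is less than $LN$, so $\overline{\mathcal J}$ has measure zero by (O2). Without biases there are only $Ld$ lag-specific parameters, and the same argument applies when $d<N$.

If $H(1+w)\le N$, let $S=\sum_m\operatorname{col}(V^m)\otimes k_m$, which has dimension at most $Hw$. For $\ell\ge2$,

$$
J_\ell\in\sum_m\alpha^m_\ell\, V^mW+S .
$$

If $S$ and the matrices $V^mW$ do not span $\mathbb R^{n\times n}$, choose $Y\neq0$ orthogonal to all of them. If they do, the $V^mW$ are independent modulo $S$, and we choose $Y\perp S$ with $\langle Y,V^mW\rangle=1$ for all $m$. In both cases $\langle Y,J_\ell\rangle\ge0$ for every $\ell\ge2$. The existence of such a $Y$ of unit norm is a closed restriction. It is violated when $A_2,\dots,A_L$ include all the $E_{ij}$ and $-\mathbf 1\mathbf 1^\top$.

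In each case the complement of $\overline{\mathcal J}$ is open, nonempty, and invariant under positive scaling. It therefore contains an open set of small coefficient tuples, and these are stable. Apply Proposition 2. □

## 4 Minimal Architectures

We now show that there are no further obstructions. The delicate case is $H+d=n^2$. There the model has only as many parameters per lag as the VAR, and $H$ of them must be positive. Throughout this section $d\ge n$ and $W=[I_n\ \ 0]^\top$. The inequality $H(1+w)>N$ implies $H\ge n$.

### 4.1 Reduction to a single lag

A *lag map* is a function

$$
\Phi(a,\xi)=\sum_ma^m\,V^m(W+\xi k_m^\top),\qquad a\in(0,\infty)^H,\quad \xi\in\mathbb R^d, \tag{4}
$$

with $\operatorname{rank}V^m\le w$ and $k_m\in\mathbb R^n$. Its image is invariant under positive scaling.

**Lemma 1 (A two-point criterion).** *Let $H,d\ge n$. Suppose the image of some lag map contains $R$ and $-R$ in its interior, where $\operatorname{rank}R\le1$. Then the architecture is VAR-universal, even with $d_k=1$.*

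*Proof.* For $L=1$, $n$ heads of rank one nest every VAR. Let $L\ge2$.

*Step 1.* We show that for any lag map, any $A_1$, and any points $(a_\ell,\xi_\ell)$,

$$
\big(A_1,\Phi(a_2,\xi_2),\dots,\Phi(a_L,\xi_L)\big)\in\overline{\mathcal J}. \tag{5}
$$

Put $\xi_1=0$, $p_\ell=Wz+\xi_\ell$, and $F^m=W\varphi_mk_m^\top W^\top$, where $z,\varphi_m\in\mathbb R^n$ will be chosen with $\varphi_m^\top z=1$. The vectors $k_m$ in (3) and (4) then agree. Choose the biases so that $\alpha^m_\ell=\varepsilon a^m_\ell$ for $\ell\ge2$, and replace $V^m$ by $V^m/\varepsilon$. Since $p_\ell-\bar p^m=\xi_\ell+O(\varepsilon)$, we get $J_\ell=\Phi(a_\ell,\xi_\ell)+O(\varepsilon)$ for $\ell\ge2$.

Fix $\varepsilon$ and hold these weights fixed by adjusting the biases. Then $z$ and the $\varphi_m$ affect only the last term of (3), which equals $\sum_m\gamma_m\varphi_m^\top$ with $\gamma_m=V^m\Omega^mWk_m$. Let $G=[\gamma_1\cdots\gamma_H]$.

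After an arbitrarily small change in the factors of the $V^m$, the $k_m$, and $\xi_2,\dots,\xi_L$, we may assume that $\operatorname{rank}G=n$ and $G\mathbf 1\ne0$. By genericity, it suffices to exhibit one such parameter value. Take $\xi_\ell=We_1$ for $\ell\ge2$, $k_m=e_1$, and $V^m=e_{i(m)}e_1^\top W^\top$, where $i(m)$ takes every value in $\{1,\dots,n\}$. Then $\gamma_m$ is a positive multiple of $e_{i(m)}$.

Given an invertible matrix $M$, set $z=M^{-1}G\mathbf 1\neq0$ and pick $\varphi$ with $\varphi^\top z=1$. With $G^+$ a right inverse of $G$, let the $\varphi_m^\top$ be the rows of

$$
\mathbf 1\varphi^\top+G^+(M-G\mathbf 1\varphi^\top).
$$

Then $\varphi_m^\top z=1$ and $\sum_m\gamma_m\varphi_m^\top=M$. Invertible matrices are dense, so (5) follows.

*Step 2.* For invertible $G_1,G_2$, the map $G_1\Phi G_2$ has the same image as a lag map. To see this, put $T=\operatorname{diag}(G_2,I_{d-n})$ and replace $(V^m,k_m,\xi)$ by $(G_1V^mT,\ G_2^\top k_m,\ T^{-1}\xi)$.

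If $R=0$, then $\Phi$ is onto and (5) finishes the proof. Otherwise we may assume $R=E_{11}$. Let $[A_\ell]_{11}\ne0$ for all $\ell\ge2$, and put $D_\delta=\operatorname{diag}(1,\delta,\dots,\delta)$. As $\delta\to0$, $D_\delta A_\ell D_\delta\to[A_\ell]_{11}E_{11}$, which is an interior point of the image of $\Phi$. For small $\delta$, all of $A_2,\dots,A_L$ therefore lie in the image of $D_\delta^{-1}\Phi D_\delta^{-1}$. By (5), $\mathcal J$ is dense, and Proposition 2 applies. □

### 4.2 Balanced heads

We verify the criterion near a point where the heads cancel. A *balanced system* consists of:

- subspaces $U_m$ of dimension at most $w$, with $\sum_mU_m=\mathbb R^n$;
- matrices $C^m\in U_m\otimes\mathbb R^n$, with $\sum_mC^m=0$;
- vectors $k_m,z\in\mathbb R^n$, with $1+k_m^\top z\ne0$.

Put $B^m=C^m(I+zk_m^\top)^{-1}$, and define

$$
\mathcal C=\operatorname{span}\{C^m\},\qquad \mathcal S=\sum_mU_m\otimes k_m,\qquad \mathcal E=\mathcal C+\Big\{\sum_mB^m\zeta k_m^\top:\zeta\in\mathbb R^n\Big\}.
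$$

Note that $\dim\mathcal E\le H-1+n$. The system is *spanning* if $\mathcal C+\mathcal S=\mathbb R^{n\times n}$.

Balanced systems have a rational parameterization, so genericity applies to them. Let $U_m$ be the column space of an $n\times w$ matrix $\mathbf U_m$, and put $\mathbf U=[\mathbf U_1\cdots\mathbf U_H]$. Take $C^m=\mathbf U_mT_m$, where the $T_m$ are the blocks of $T'-\mathbf U^\top(\mathbf U\mathbf U^\top)^{-1}\mathbf UT'$ and $T'$ is free.

**Lemma 2 (Spanning).** *If $n\ge2$ and $H(1+w)>N$, a spanning balanced system with $z=0$ exists.*

*Proof.* Put $q=\max\{N-Hw,0\}$, so that $q\le H-1$. Consider the *cyclic design* in which $U_m$ is spanned by the $e_i$ with $i\equiv(m-1)w+1,\dots,mw\pmod n$, and any $n$ of the $k_m$ are independent. Row $i$ is covered by $h_i\in\{\lfloor Hw/n\rfloor,\lceil Hw/n\rceil\}$ heads and contributes $\min\{h_i,n\}$ dimensions to $\mathcal S$. So $\mathcal S$ has codimension $q$, the least possible.

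Now choose $\mathbf U_m$, $k_m$, and $G_m\in U_m\otimes\mathbb R^n$ generically. Then the $U_m$ span $\mathbb R^n$, and $\dim(\mathcal S+\operatorname{span}\{G_j:j\in\mathcal I\})$ is maximal for every set of heads $\mathcal I$. Call $\mathcal I$ a *circuit* if $\{G_j:j\in\mathcal I\}$ is minimally dependent modulo $\mathcal S$. If $m$ belongs to a circuit $\mathcal I$, changing $G_m$ cannot increase the dimension, so

$$
U_m\otimes\mathbb R^n\subseteq\mathcal S+\operatorname{span}\{G_j:j\in\mathcal I\setminus\{m\}\}. \tag{6}
$$

A circuit exists because $H>q$. The maximal dimensions are invariant under permutations of the heads, so every head belongs to a circuit. By (6), $\mathcal S$ and the $G_m$ span $\mathbb R^{n\times n}$.

A generic combination of the circuit relations gives $\sum_m(\lambda_mG_m+u^mk_m^\top)=0$, with $u^m\in U_m$ and every $\lambda_m\ne0$. Take $C^m=\lambda_mG_m+u^mk_m^\top$. □

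When $H+d=N$, the differential of $\Phi$ at a zero cannot be onto, because it vanishes along the ray through $a$. The next lemma recovers the missing direction from a second-order term.

**Lemma 3 (The missing direction).** *Let $H+d=N$. Take a spanning balanced system, scalars $\beta^m$, and vectors $u^m\in U_m$, and put*

$$
R=\sum_m(\beta^mC^m+u^mk_m^\top),\qquad Q=\sum_m\beta^mu^mk_m^\top .
$$

*Suppose $R$ has rank one and one of the following holds:*

*(i) $d>n$ and $\dim(\mathcal E+\mathbb RR+\mathbb RQ)=H+n+1$;*

*(ii) $d=n$, $u^m=B^m\zeta$ for a common vector $\zeta$, and $\mathcal E+\mathbb RQ=\mathbb R^{n\times n}$.*

*Then the image of some lag map contains $R$ and $-R$ in its interior.*

*Proof.* Let the first $n$ columns of $V^m$ be $B^m$. Then $V^m(W+Wzk_m^\top)=C^m$, so $\Phi(\mathbf 1,Wz)=0$. The differential at this point is

$$
D(\beta',\xi')=\sum_m\big(\beta'^mC^m+V^m\xi'k_m^\top\big).
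$$

In case (i), let column $n+1$ of $V^m$ be $u^m$. There remain $d-n-1=N-(H+n+1)$ columns. By choosing them in $U_m$, each column index can add any element of $\mathcal S$ to the image of $D$. Since the system is spanning, we can arrange that

$$
\operatorname{im}D+\mathbb RQ=\mathbb R^{n\times n}. \tag{7}
$$

In case (ii), (7) holds by assumption. In both cases $u^m=V^m\xi_0$ for a common $\xi_0$.

The $U_m$ span $\mathbb R^n$ and each $I+zk_m^\top$ is invertible. Hence there are $\tilde V^m$ with columns in $U_m$ and $\sum_m\tilde V^m(W+Wzk_m^\top)=-Q$. Let $\Phi_\varepsilon$ be the lag map with value matrices $V^m+\varepsilon^2\tilde V^m$. Expanding,

$$
\Phi_\varepsilon\big(\mathbf 1+\varepsilon\sigma\beta+\varepsilon^2\beta',\ Wz+\varepsilon\sigma\xi_0+\varepsilon^2\xi'\big)
=\varepsilon\sigma R+\varepsilon^2\big[(\sigma^2-1)Q+D(\beta',\xi')+\varepsilon\Pi\big],
$$

where $\Pi$ is a polynomial in $(\varepsilon,\sigma,\beta',\xi')$.

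At $\varepsilon=0$ the bracket vanishes at $(\sigma,\beta',\xi')=(\pm1,0,0)$, and by (7) its differential there is onto. By the implicit function theorem, for small $\varepsilon>0$ it has a zero near each of these points, still with surjective differential. At the corresponding arguments, $a$ is positive and $\Phi_\varepsilon=\varepsilon\sigma R$, once with $\sigma>0$ and once with $\sigma<0$.

At these arguments the differential of $\Phi_\varepsilon$ is onto modulo $R$. Its image also contains $R$, by homogeneity in $a$. So $\Phi_\varepsilon$ is a submersion at both, and the claim follows by positive scaling. □

### 4.3 The main result

**Proposition 4 (VAR-universal architectures).** *For every $n\ge1$ and $d_k\ge1$, an architecture is VAR-universal if and only if*

$$
d\ge n,\qquad H+d\ge n^2,\qquad H\,(1+\min\{d_v,n\})>n^2 .
$$

*Proof.* Necessity is Proposition 3. For sufficiency we verify the criterion of Lemma 1.

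Let $n\ge3$. If $H\ge N-n$, it suffices to treat $(H,d,w)=(N-n,n,1)$, which satisfies (1). Otherwise we may lower $d$ to $N-H$. Thus we may assume $n\le H\le N-n$ and $H+d=N$. Lemma A.2 in the Appendix then supplies the hypotheses of Lemma 3.

For $n=1$, the lag map $\Phi(a,\xi)=a(1+\xi)$ is onto with $H=d=1$.

For $n=2$, the minimal triples $(H,d,w)$ are $(3,2,1)$ and $(2,2,2)$. For the first, take $(V^1,V^2,V^3)=(E_{11},E_{22},-\mathbf 1\mathbf 1^\top)$ and $(k_1,k_2,k_3)=(e_2,e_1,0)$. Then

$$
\Phi=\begin{pmatrix}a^1&a^1\xi_1\\a^2\xi_2&a^2\end{pmatrix}-a^3\,\mathbf 1\mathbf 1^\top
$$

is onto. For the second, take $V^1=\left(\begin{smallmatrix}9&2\\0&1\end{smallmatrix}\right)$, $V^2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and $k_m=e_m$. With $a=(t,t\tau)$,

$$
\Phi=t\begin{pmatrix}9+9\xi_1+2\xi_2&2+\tau+\tau\xi_2\\ \xi_2+\tau&1+\tau\xi_1\end{pmatrix}.
$$

The second row has an invertible derivative in $\xi$ and vanishes at $\xi=(-1/\tau,-\tau)$. There the first row equals

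$$
t\,\big(-(2\tau-3)(\tau-3)/\tau,\ \ 2+\tau-\tau^2\big).
$$

Its first entry has simple zeros at $\tau=3/2$ and $\tau=3$, where its second entry is $5t/4$ and $-4t$ respectively. Hence $\Phi$ is a submersion at both points, and $\pm E_{12}$ are interior to its image. □

For example, with $n=4$ each of the triples $(H,d,d_v)=(4,12,4)$, $(6,10,2)$, $(9,7,1)$, and $(12,4,1)$ is VAR-universal, and no entry of any of them can be lowered. Exact nesting of long VARs requires 17 heads.

### 4.4 Models without score biases

Without biases, the positional effects must carry all lag-specific information. The required number of heads does not change.

**Proposition 5 (Bias-free architectures).** *For every $n\ge1$ and $d_k\ge1$, the bias-free model is VAR-universal if and only if $d\ge n^2$ and $H(1+\min\{d_v,n\})>n^2$.*

*Proof.* Necessity is Proposition 3. For sufficiency we take $d=N$ and show that $\mathcal J$ is dense.

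Let $n\ge2$. We first find a spanning balanced system with $z=0$ for which

$$
\zeta\mapsto\sum_m\big[(k_m^\top\zeta)C^m+C^m\zeta k_m^\top\big] \tag{8}
$$

is injective. By Lemma 2 and genericity, one example of injectivity suffices. In the following examples, unspecified matrices and keys are zero.

- If $H>n$, take $C^i=e_i\mathbf 1^\top$ and $k_i=e_i$ for $i\le n$, and $C^{n+1}=-\mathbf 1\mathbf 1^\top$. The off-diagonal entries in row $i$ of (8) equal $\zeta_i$.
- If $H=n$, then $w=n$. Take $C^1=-C^2=I$ and $k_1=e_1$. Then (8) equals $\zeta_1I+\zeta e_1^\top$.

Extend $C^m$ to an $n\times d$ matrix $V^m$ with columns in $U_m$, and extend $k_m$ to $\kappa_m\in\mathbb R^d$. The map

$$
\mathcal D(\xi)=\sum_m\big[(\kappa_m^\top\xi)C^m+V^m\xi k_m^\top\big]
$$

agrees with (8) on the first $n$ coordinates. Each further coordinate can be sent to any element of $\mathcal C+\mathcal S=\mathbb R^{n\times n}$, so we can make $\mathcal D$ invertible.

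Given $A$, let $\bar A=L^{-1}\sum_\ell A_\ell$ and $\xi_\ell=\mathcal D^{-1}(A_\ell-\bar A)$, so that $\sum_\ell\xi_\ell=0$. Choose $\tilde V^m$ with columns in $U_m$ and $\sum_m\tilde V^mW=\bar A$. Use the value matrices $(L/\varepsilon)(V^m+\varepsilon\tilde V^m)$, together with $p_\ell=e_1+\varepsilon(\xi_\ell-\xi_1)$ and $F^m=e_1\kappa_m^\top$. Then

$$
\alpha^m_\ell=\frac{1+\varepsilon\kappa_m^\top\xi_\ell}{L}+O(\varepsilon^2),\qquad p_\ell-\bar p^m=\varepsilon\xi_\ell+O(\varepsilon^2),\qquad\Omega^m=O(\varepsilon^2).
$$

Since $\sum_mC^m=0$, Equation (3) gives $J_\ell=\bar A+\mathcal D(\xi_\ell)+O(\varepsilon)\to A_\ell$.

Now let $n=H=d=1$ and $L\ge2$, the case $L=1$ being immediate. With $W=1$ and $F=1/p_1$, any positive weights $\alpha$ are produced by $p_\ell=p_1+\log(\alpha_\ell/\alpha_1)$. For $\ell\ge2$,

$$
J_\ell=V\alpha_\ell\psi_\ell,\qquad\psi_\ell=1+\log\alpha_\ell-\sum_j\alpha_j\log\alpha_j .
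$$

If $\alpha_2=\dots=\alpha_L=a$, then $\psi_\ell=1+\alpha_1\log(a/\alpha_1)$. This equals one at $a=1/L$ and tends to $-\infty$ as $a\to0$, so it vanishes at some $a<1/L$. At that point the derivative of $(\psi_\ell)_{\ell\ge2}$ in $(\alpha_\ell)_{\ell\ge2}$ is $a^{-1}I+\log(\alpha_1/a)\mathbf 1\mathbf 1^\top$, which is positive definite. Nearby weights and a large $V$ therefore match any $(A_2,\dots,A_L)$. Finally $\Omega>0$, so the last term of (3), $V\Omega/p_1$, takes every nonzero value as $p_1$ varies. □

## 5 Economic Interpretation

### 5.1 Factor models

Propositions 6 and 7 of ADRR represent factor-model dynamics with $H\ge L$ heads. The preceding results give architectures whose size depends only on the number of factors.

**Proposition 6 (Factor dynamics).** *Let $\Lambda\in\mathbb R^{n\times r}$ and $\Gamma\in\mathbb R^{r\times n}$ have rank $r$. Consider the VARs with $A_\ell=\Lambda\Psi_\ell\Gamma$, where $L$ and $\Psi_\ell\in\mathbb R^{r\times r}$ are arbitrary. Under Assumption 1, an architecture approximates all of them if and only if*

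$$
d\ge r,\qquad H+d\ge r^2,\qquad H\,(1+\min\{d_v,r\})>r^2 .
$$

*It nests all of them if and only if $d\ge r$ and $H\ge r^2+1$. The bias-free model approximates all of them if and only if $d\ge r^2$ and the third displayed condition holds.*

*Proof.* If $g$ is a model in $r$ variables, then $\Lambda g(\Gamma y_1,\dots,\Gamma y_L)$ is a model in $n$ variables with the same architecture and with Jacobians $\Lambda J_\ell\Gamma$. Conversely, composing an $n$-variable model with a left inverse of $\Lambda$ and a right inverse of $\Gamma$ gives an $r$-variable model. By Proposition 2, $(\Lambda\Psi_\ell\Gamma)_\ell$ is approximated exactly when $(\Psi_\ell)_\ell$ is. The same equivalence holds for nesting. Apply Propositions 1, 4, and 5 in dimension $r$. □

Sufficiency uses only finite second moments, so it also covers factor models without idiosyncratic noise.

Consider next a covariance-stationary VAR($\infty$) with coefficients $\Lambda\Psi_\ell\Gamma$ of order $\varrho^\ell$, $\varrho<1$, as in Proposition 7 of ADRR. Truncation at lag $L$ has root mean square error $O(\varrho^L)$. By Proposition 6, the fixed architecture $H=d_v=r$, $d=\max\{r,r^2-r\}$, $d_k=1$ attains this rate. ADRR suggest informally that $r^2$ heads capture all factor dynamics. In the worst case, exact nesting takes one more head than that, while approximation takes only $r$.

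### 5.2 What the rank restrictions rule out

**Cross-lag rank.** In the time-varying VAR representation of ADRR, the lag matrices span at most $H$ dimensions at each date. Yet with $H=n$ the model approximates VARs whose lag matrices span all $n^2$ dimensions. The additional dynamics enter through the state-dependent intercept of that representation. In particular, the scalar single-head architecture of their inflation application approximates every AR($L$).

**The price of few heads.** If a VAR is approximated but not nested, the parameters in (2) must diverge along any approximating sequence. Otherwise a convergent subsequence would nest the VAR on the cube of Assumption 1, and hence everywhere by analyticity. For a VAR-universal architecture, shrinkage of such linear dynamics therefore comes from the prior on the size of the parameters.

## 6 Conclusion

Three inequalities in the number of heads, the embedding dimension, and the value dimension decide whether an attention-based VAR can approximate all linear dynamics. None involves the lag length, and under a factor structure none involves the size of the cross section.

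Two questions remain open. Our sufficient conditions hold at every $L$, but at a fixed short lag length smaller architectures can suffice, and we have not determined the smallest ones. Our results also concern the one-step conditional mean in population. How quickly a posterior approaches a VAR that is approximated but not nested will depend on the tails of the prior.

## Appendix A: Construction of Balanced Systems

### A.1 Paired systems

Call a balanced system *paired* if $U_2+\dots+U_H=\mathbb R^n$ and

$$
C^1=v\gamma^\top+u_0k_1^\top\qquad\text{with } 0\ne v\in U_1\cap U_2,\quad u_0\in U_1,\quad\gamma\in\mathbb R^n .
$$

Paired systems also have a rational parameterization. Let $v$ be the first column of both $\mathbf U_1$ and $\mathbf U_2$, and let $u_0$ be a free combination of the columns of $\mathbf U_1$. Put $\mathbf U=[\mathbf U_2\cdots\mathbf U_H]$. For $m\ge2$ take $C^m=\mathbf U_mT_m$, where the $T_m$ are the blocks of $T'-\mathbf U^\top(\mathbf U\mathbf U^\top)^{-1}(C^1+\mathbf UT')$.

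**Lemma A.1.** *Let $n\ge3$, $n<H<N-n$, $H(1+w)>N$, and $(n,H)\ne(3,5)$. Then a spanning paired system exists.*

*Proof.* The hypotheses have three consequences.

- $Hw\ge2n$. For $n\ge4$ this follows from $Hw>N/2$. For $n=3$ we have $H=4$ and $w\ge2$.
- If $H=n+1$, then $w\ge n-1$.
- $(H-2)w\ge n$. This is immediate if $H\ge n+2$, and otherwise follows from the previous item.

Repeat the generic choice in the proof of Lemma 2, subject to $v\in U_1\cap U_2$ and $G_1\in\mathbb Rv\otimes\mathbb R^n$. In the cyclic design every row is covered at least twice. After relabeling the heads, that design therefore meets the constraint with $v=e_i$ for a least covered row $i$. This row lacks $\lceil q/n\rceil$ dimensions. So generically $\mathcal S$ has codimension $q$, and $\{G_1,G_2\}$ has rank $\rho\ge\min\{2,\lceil q/n\rceil\}$ modulo $\mathcal S$. Generically we also have $U_3+\dots+U_H=\mathbb R^n$.

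Suppose no head $m\ge3$ belongs to a circuit. Then $H-2+\rho\le q\le H-1$. In particular $q\ge1$, so $\rho=1$ and $q=H-1\le n$. Hence $H=n+1$ and $q=n$. But then $w\ge n-1$ gives $q\le1$, a contradiction.

By symmetry, all heads $m\ge3$ belong to circuits, and (6) holds for them. So the $G_j$ that belong to circuits span $\mathbb R^{n\times n}$ modulo $\mathcal S$. It follows that heads 1 and 2 belong to circuits as well. Define $C^m=\lambda_mG_m+u^mk_m^\top$ as in Lemma 2, and take $z=0$. The matrix $C^1$ has the required form. □

### A.2 The row design

Let $z=\mathbf 1$, and choose nonempty sets $J_i\subseteq\{1,\dots,n\}\setminus\{i\}$. The *row design* has two kinds of heads, all of rank one.

- For each $i$, a diagonal head has $B=E_{ii}$ and $k=\mathbf 1_{J_i}$, so that $C=E_{ii}+e_i\mathbf 1_{J_i}^\top$.
- For each $i$ and each $j\notin J_i\cup\{i\}$, a head has $B=C=E_{ij}$ and $k=0$.

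There are $N-\sum_i|J_i|$ heads, and their matrices $C$ sum to $\mathbf 1\mathbf 1^\top$. Together with the $n$ matrices $e_i\mathbf 1_{J_i}^\top$, they form a basis of

$$
\mathcal P=\{X:\ \text{row } i\text{ of }X\text{ is constant on }J_i\text{ for every }i\}.
$$

### A.3 Verification of the hypotheses of Lemma 3

**Lemma A.2.** *Let $n\ge3$, $n\le H\le N-n$, $d=N-H$, and $H(1+w)>N$. Then the hypotheses of Lemma 3 can be met.*

*Proof.* Unless specified otherwise, $U_m$ is the column space of $C^m$.

**Case 1: $H=n$.** Here $w=n$ and $d>n$. Take $U_m=\mathbb R^n$, $k_m=e_m$, and $z=0$, so that $\mathcal S=\mathbb R^{n\times n}$. Let $C^1=I$, let $C^m=E_{1m}$ for $2\le m<n$, and let $C^n$ be minus their sum.

Suppose $\sum_{m<n}\lambda_mC^m+\sum_mC^m\zeta e_m^\top=0$. The $(2,2)$ entry gives $\lambda_1=0$. The first column then gives $\zeta=0$, and so all $\lambda_m$ vanish. Thus $\dim\mathcal E=2n-1$, and $\mathcal E$ has codimension $(n-1)^2>n$.

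Some row $i$ therefore contains matrices $e_i\gamma^\top$ and $e_i\gamma'^\top$ that are independent modulo $\mathcal E$. We may take all entries of $\gamma$ to be nonzero. Set

$$
\beta^m=\delta\gamma'_m/\gamma_m,\qquad u^m=\Big(e_i\gamma^\top-\sum_j\beta^jC^j\Big)e_m .
$$

Then $R=e_i\gamma^\top$ and $Q=\delta e_i\gamma'^\top+O(\delta^2)$. Condition (i) holds for small $\delta\ne0$.

**Case 2: $H=N-n$.** Here $d=n$. Use the row design with $J_1=\{2,3\}$ and $J_i=\{1\}$ for $i\ge2$. It has $H-1$ heads, and we number the diagonal ones $1,\dots,n$. Add a head, numbered $0$, with $B^0=-\mathbf 1e_2^\top$ and $k_0=\mathbf 1-e_2$. Then $C^0=-\mathbf 1\mathbf 1^\top$, and the system is balanced.

The space $\mathcal E$ is spanned by the basis of $\mathcal P$ above with $E_{21}$ removed, together with

$$
M=E_{21}-\mathbf 1(\mathbf 1-e_2)^\top .
$$

Since $M_{12}-M_{13}=1$, we have $M\notin\mathcal P$, and these $N-1$ matrices are independent. All of them satisfy $X_{21}=X_{22}$. Hence $\mathcal E=\{X:X_{21}=X_{22}\}$.

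The rank-one matrix $R=\mathbf 1(e_1+e_2)^\top$ lies in $\mathcal E$. Write it as $\sum_m(\beta^mC^m+B^m\zeta k_m^\top)$ with $\beta^0=0$. The $(2,2)$ entry gives $\beta^2=1$, and $R_{12}-R_{13}=1$ gives $\zeta_2=1$. Therefore $Q_{21}=1$ and $Q_{22}=0$, so $\mathcal E+\mathbb RQ=\mathbb R^{n\times n}$. The system is spanning and condition (ii) holds.

**Case 3: $(n,H)=(3,5)$.** Let $t=(1,2,3)^\top$, $z=e_3$, and $(k_1,\dots,k_5)=(e_2,e_1,e_1,e_1,e_2)$. Take

$$
C^i=e_i(t-t_i\mathbf 1)^\top\ \ (i\le3),\qquad C^4=-\mathbf 1t^\top,\qquad C^5=t\mathbf 1^\top .
$$

These matrices sum to zero. The first three heads contribute all off-diagonal $E_{ij}$ to $\mathcal C+\mathcal S$. The matrices $C^4$, $\mathbf 1k_4^\top$, and $tk_5^\top$ have the independent diagonals $-t$, $e_1$, and $2e_2$. So the system is spanning.

With $\beta=(1,-1,0,0,0)$ and $u=(-e_1,-e_2,0,0,0)$, we get $R=(2e_1-e_2)e_3^\top$. Moreover,

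$$
B^3=e_3\,(-2,-1,0),\qquad B^4=\mathbf 1\,(2,-2,-3),\qquad B^5=t\,(1,0,1),
$$

and the three row vectors displayed are independent. Hence the tuples $(B^m\zeta)_m$, $u$, and $(\beta^mu^m)_m$ span the five-dimensional space $U_1\times\dots\times U_5$. It follows that $\mathcal E+\mathbb RR+\mathbb RQ=\mathcal C+\mathcal S$, which has dimension $9=H+n+1$. Condition (i) holds.

**Case 4: all remaining values.** These are the values covered by Lemma A.1. In a paired system take $\beta=(1,0,\dots,0)$ and $u=(v-u_0,v,0,\dots,0)$. Then

$$
R=v(\gamma+k_1+k_2)^\top,\qquad Q=(v-u_0)k_1^\top,
$$

and $\mathcal E+\mathbb RR+\mathbb RQ$ equals

$$
\mathcal E'=\mathcal E+\operatorname{span}\{(v-u_0)k_1^\top,\ vk_2^\top\}.
$$

If $\dim\mathcal E'=H+n+1$, the largest possible value, then $R\ne0$ and condition (i) holds. By Lemma A.1 and genericity, it suffices to find one paired system, spanning or not, that attains this dimension. Both examples below have $u_0=0$, $k_1=e_2$, and $k_2=e_3$.

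*Suppose $H=n+1$,* so that $w\ge n-1\ge2$. Take $z=0$, $v=e_1$, $U_2=\operatorname{span}\{e_1,e_2\}$, $k_3=e_2$, and $k_m=0$ for $m\ge4$. Let

$$
C^1=E_{11},\qquad C^2=E_{21}-E_{11},\qquad C^3=I-E_{11},\qquad C^m=E_{m1}\ \ (4\le m\le n).
$$

Let $C^{n+1}$ be minus their sum. Its first row vanishes, so its rank is at most $n-1$. The space $\mathcal E'$ is spanned by

$$
E_{11},\ E_{12},\ E_{13},\ E_{21},\ E_{23},\quad E_{i2}\ (2\le i\le n),\quad E_{m1}\ (4\le m\le n),\quad I .
$$

These $2n+2=H+n+1$ matrices are independent, since the matrix units are distinct and only $I$ has a nonzero $(3,3)$ entry.

*Suppose $H\ge n+2$,* so that $n\ge4$. Let heads $3,\dots,H$ follow the row design with

$$
J_1\supseteq\{2,3\},\qquad J_2\supseteq\{3,4\},\qquad J_3\supseteq\{1,4\},\qquad\sum_i|J_i|=N-H+2 .
$$

This is possible because $n+3\le N-H+2\le N-n$. It gives $\dim\mathcal P=H-2+n$. Take $v=\mathbf 1$, $C^1=\mathbf 1e_1^\top$, and $C^2=-\mathbf 1(\mathbf 1+e_1)^\top$. The system is balanced and paired, and

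$$
\mathcal E'=\mathcal P+\operatorname{span}\{\mathbf 1e_1^\top,\ \mathbf 1e_2^\top,\ \mathbf 1e_3^\top\}.
$$

If $\mathbf 1\omega^\top\in\mathcal P$, then $\omega_1=\omega_2=\omega_3=\omega_4$. The sum is therefore direct, and $\dim\mathcal E'=H+n+1$. □
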